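\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\YS}{Y^{\mathrm{SDE}}}
\newcommand{\YO}{Y^{\mathrm{ODE}}}
\newcommand{\YR}{Y^{\mathrm{REF}}}
\newcommand{\pn}{p_{\mathrm{noise}}}
\newcommand{\pd}{p_{\mathrm{data}}}

\title{Bounding the Reward Gap in Diffusion RLHF Path by Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Reinforcement Learning from Human Feedback (RLHF), a diffusion model is usually trained with an SDE sampler and deployed with an ODE sampler. Sheng, Zhao, Chen, Yao and Tang control the resulting \textbf{reward gap} by a Wasserstein bound of order $\max\{\eta,\eta^2\}$, where $\eta$ is the stochasticity level. We prove this bound in a few lines, for all $\eta$ and with explicit constants, by comparing the two samplers path by path. The proof uses the triangle inequality and one integrating factor, and does not use It\^o's formula. For $\eta\ge1$, a second moment bound on the score along both samplers makes even the Lipschitz assumption unnecessary. Our statement restores a dimension factor that is missing from the original, and we show that this factor is necessary. We also obtain the Gaussian rates for Variance Exploding (VE) and Variance Preserving (VP) models, with two corrections, from a single change of variables.
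\end{abstract}

\section{Introduction}\label{sec:intro}

A score-based diffusion model \citep{song} can be sampled by a family of backward dynamics indexed by a stochasticity level $\eta\ge0$. Reinforcement learning methods such as DDPO \citep{ddpo} need random trajectories, so they fine-tune with $\eta>0$. The fine-tuned network is then often run with $\eta=0$, which is the probability-flow ODE.

After fine-tuning, the network need not be the score of any forward process, and the two samplers may earn different rewards. \citet{sheng} call the difference the \textbf{reward gap}. Their main result for general networks, Theorem~4.1, assumes an $L$-Lipschitz score with second moment at most $A$, and reads
\begin{equation}\label{eq:printed}
W_2(\YO_1,\YS_1)\le C\max\{\eta,\eta^2\}\sqrt{1+A},
\end{equation}
where $C$ depends on $L$ and on the supremum of the noise schedule. Their proof applies It\^o's formula to the squared distance between the samplers and takes expectations. It then treats four terms separately, using a VE/VP drift identity and Young's inequality, and ends with Gr\"onwall's inequality. We ask:

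\begin{center}
\begin{minipage}{0.75\linewidth}\centering
\textbf{How little is needed to bound the distance between the SDE and ODE samplers of one network?}
\end{minipage}
\end{center}

The SDE trajectory solves the integral equation of the ODE up to a residual, and the size of this residual can be read off from the assumptions. Our results are as follows.
\begin{itemize}
\item \textbf{General networks.} Theorem~\ref{thm:main} bounds the distance by a multiple of the size of the residual. Its complete proof is Appendix~\ref{app:main}, which uses no lemma. No square is expanded, so there are no cross terms to estimate and no martingale term to remove.

\item \textbf{Role of each parameter.} We obtain \eqref{eq:printed} with $\sqrt{d+A}$ in place of $\sqrt{1+A}$, where $d$ is the dimension. This is a necessary correction, since \eqref{eq:printed} is false with a dimension-free $C$. For $\eta\ge1$ we give a second proof that does not involve $L$ (Proposition~\ref{prop:free}). For small $\eta$ the constant must be exponential in $L$ (Proposition~\ref{prop:exp}).

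\item \textbf{Gaussian targets.} One Ornstein--Uhlenbeck equation replaces the separate VE and VP computations behind Theorems~3.1 and~3.2 of \citet{sheng}. It gives non-asymptotic bounds with the sharp leading term (Theorem~\ref{thm:gauss}).
\end{itemize}

\noindent{\bf Related Literature.} The problem, the assumptions and the form of the bounds are due to \citet{sheng}, whose proof is the only earlier one that we know. Pathwise comparison of integral equations is classical. It rests on the integrating factor behind the lemma of \citet{gronwall}, and it is a standard tool for small additive noise \citep[Chapters~2 and~4]{fw}. We claim no novelty for that device. Our point is that it proves the whole theorem, for large noise as well as small, once the extra drift is placed in the residual together with the noise.

\citet{deveney} bound the same ODE--SDE distance by a Fokker--Planck residual, under different hypotheses. \citet{xu}, \citet{cao} and \citet{bu} study how stochasticity changes the sampling error. Wasserstein bounds for that error by coupling can be found in \citet{tangzhao} and \citet{beyler}. Our Gaussian computation uses the known splitting of the SDE sampler into a probability flow and a Langevin diffusion \citep{karras}. \citet{pierret} solve the backward dynamics exactly for Gaussian data.

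\medskip
\noindent{\bf Organization of the paper.} Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:gauss} treats Gaussian targets. Section~\ref{sec:main} contains the main theorem and is independent of Section~\ref{sec:gauss}. We conclude in Section~\ref{sec:conc}. The proofs are in Appendices~\ref{app:gauss} and~\ref{app:four}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Forward and Backward Dynamics}\label{sec:dyn}

The forward process is $dX_t=-\frac c2g^2(t)X_t\,dt+g(t)\,dB_t$ with $X_0\sim\pd$. Here $B$ is a standard Brownian motion in $\mathbb R^d$, the schedule $g$ is bounded and deterministic, and $c=0$ for VE, $c=1$ for VP. These are the two drifts treated by \citet{sheng}.

A bar denotes time reversal on $[0,T]$. Thus $\bar g(t)=g(T-t)$, and $\bar s(t,y)=s_\theta(T-t,y)$ for a score network $s_\theta$. The sampler with stochasticity $\eta\ge0$ is
\begin{equation}\label{eq:sampler}
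dY_t=\tfrac12\bar g^2(t)\big(cY_t+(1+\eta^2)\,\bar s(t,Y_t)\big)\,dt+\eta\,\bar g(t)\,dB_t,\qquad Y_0\sim\pn,
\end{equation}
where $Y_0$ is square integrable and independent of $B$. A solution is a continuous process satisfying the integrated equation. We write $\YS$ for the solution at level $\eta$, and $\YO$ for the solution at level $0$ with the same network and the same $Y_0$.

Let $|\cdot|$ be the Euclidean norm and $\|U\|_2=(\E|U|^2)^{1/2}$. The distance $W_2(U,V)$ is the infimum of $\|U-V\|_2$ over all couplings of the two laws. We use two standard facts. The first is the triangle inequality $\|\int U_t\,dt\|_2\le\int\|U_t\|_2\,dt$. The second is that $\int h\,dB\sim\N(0,(\int h^2)I_d)$ for a deterministic, square integrable scalar function $h$.

\subsection{Diffusion RLHF}

Given a reward $r$, a penalty $\beta\ge0$ and a reference sample $\YR_T\sim\pd$, fine-tuning selects a maximizer $\theta^*_\eta$ of
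\begin{equation}\label{eq:objective}
F_\eta(\theta)=\E[r(\YS_T)]-\beta\,\mathrm{KL}(\YS_T\,\|\,\YR_T).
\end{equation}

\begin{definition}
At $\theta=\theta^*_\eta$, the reward gap and the improvement are
\[
\Delta_\eta=\big|\E[r(\YO_T)]-\E[r(\YS_T)]\big|,\qquad I_\eta=\E[r(\YO_T)]-\E[r(\YR_T)].
\]
\end{definition}

\section{The reward gap for Gaussian targets}\label{sec:gauss}

Take $d=1$, $g^2(t)=2t$, $\pd=\N(0,1)$ and $r(x)=-(x-1)^2$. The two fine-tuned families in Sections~3.1 and~3.2 of \citet{sheng} have the common form
\begin{equation}\label{eq:family}
s_\theta(t,y)=-\frac{y+\theta a(t)}{v(t)},\qquad
\big(a(t),\,v(t),\,\pn\big)=
\begin{cases}
\big(1,\ 1+t^2,\ \N(0,T^2)\big)&\text{for VE},\\
\big(e^{-t^2/2},\ 1,\ \N(0,1)\big)&\text{for VP}.
\end{cases}
\end{equation}
Set $q=(1+\beta/2)^{-1}$ and $\rho=a(T)/\sqrt{v(T)}$. Thus $\rho=(1+T^2)^{-1/2}$ for VE and $\rho=e^{-T^2/2}$ for VP. The next theorem covers both models and is proved in Appendix~\ref{app:gauss}.

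\begin{theorem}\label{thm:gauss}
For the models \eqref{eq:family} and all $T,\eta>0$, we have $\theta^*_\eta=-q/(1-\rho^{1+\eta^2})$ and
\[
\Delta_\eta\le\frac\rho2+\rho^2,\qquad I_\eta\ge1-(1-q)^2-\frac\rho2-\rho^2 .
\]
As $T\to\infty$ with $\eta,\beta$ fixed, $\Delta_\eta=2q(1-q)\rho+o(\rho)$ and $I_\eta\to1-(1-q)^2$.
\end{theorem}

\begin{remark}
This recovers both formulas for $\theta^*_\eta$ in \citet{sheng} and their VE bound $\Delta_\eta\le\frac1{2T}+o(\frac1T)$. It corrects their statements in two places. First, the VP rate is printed as $\frac12e^{-T^2}$, whereas $\Delta_\eta\sim\frac12e^{-T^2/2}$ at $\beta=2$. The latter is also the leading term in their Appendix~C.2. Second, their lower bounds on $I_\eta$ omit the term $(1-q)^2$, which vanishes only when $\beta=0$.
\end{remark}

\section{General bound on the reward gap}\label{sec:main}

We now allow an arbitrary network, optimal or not. Throughout this section $T=1$ and $G=\sup_{t\le1}|g(t)|$. The following is Assumption~4.1 of \citet{sheng}, in the form used in their proof.

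\begin{assumption}\label{ass}
There are constants $L,A>0$ such that, for all $t\in[0,1]$:
\begin{enumerate}
\item $|\bar s(t,y_1)-\bar s(t,y_2)|\le L|y_1-y_2|$ for $y_1,y_2$ on the trajectories of the samplers;
\item $\E|\bar s(t,\YS_t)|^2\le A$.
\end{enumerate}
\end{assumption}

Compared with the ODE, the SDE has an extra drift and a noise term. Their integrals have $L^2$ norms at most $\frac12\eta^2G^2\sqrt A$ and $\eta G\sqrt d$. The main theorem, proved in Appendix~\ref{app:main}, says that the dynamics amplify this residual by a factor that does not depend on $\eta$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and put $K=\frac12(1+L)G^2$. For every $\eta\ge0$,
\begin{equation}\label{eq:main}
W_2(\YO_1,\YS_1)\le e^K\Big(\eta G\sqrt d+\tfrac12\eta^2G^2\sqrt A\Big)\le C\max\{\eta,\eta^2\}\sqrt{d+A},
\end{equation}
where $C=e^K(G+G^2/2)$ depends only on $G$ and $L$. If $r$ is $L_r$-Lipschitz, then $\Delta_\eta$ is at most $L_r$ times either bound.
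\end{theorem}

For $d=1$ this is exactly \eqref{eq:printed}. In general it gives \eqref{eq:printed} with constant $C\sqrt d$, and with the dimension-free constant $C\sqrt2$ whenever $d\le1+A$.

\begin{remark}
The dimension cannot be dropped. Take VE with $g\equiv1$, $\eta=1$, $\pn=\N(0,I_d)$ and $s_\theta\equiv0$, so that Assumption~\ref{ass} holds with $L=A=1$. The two outputs have laws $\N(0,I_d)$ and $\N(0,2I_d)$, whose distance is $(\sqrt2-1)\sqrt d$. Optimality of the network does not help. For $\pd=\N(0,I_d)$, $r(y)=-|y|$ and constant scores $s_\theta\equiv\theta$, the objective \eqref{eq:objective} is even and concave, so $\theta=0$ maximizes it. The factor is lost in Appendix~D.1 of \citet{sheng}, where the It\^o correction $d\,\eta^2g^2$ is written as $\eta^2g^2$.
\end{remark}

The experiments of \citet{sheng} focus on $\eta\in\{1,1.2,1.5\}$. In this range no stability estimate is needed, because each sampler can be compared directly with its version with zero score. Put $\tau=\int_0^1g^2$ and
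\[
(\varphi,\kappa,\nu)=
\begin{cases}
(1,\ \tau/2,\ \tau)&\text{for VE},\\
(e^{\tau/2},\ e^{\tau/2}-1,\ e^\tau-1)&\text{for VP}.
\end{cases}
\]
The following proposition is proved in Appendix~\ref{app:free}.

\begin{proposition}\label{prop:free}
Suppose that Condition~2 holds along both $\YS$ and $\YO$. Condition~1 is not assumed. Then
\begin{equation}\label{eq:free}
W_2(\YO_1,\YS_1)\le\eta\sqrt{\nu d}+(2+\eta^2)\kappa\sqrt A .
\end{equation}
For $\eta\ge1$ this is at most $4e^{G^2/2}\eta^2\sqrt{d+A}$. If moreover $\pn=\N(0,\sigma^2I_d)$, then
\begin{align}
W_2(\YO_1,\YS_1)&\ge\Big(\sqrt{\varphi^2\sigma^2+\eta^2\nu}-\varphi\sigma\Big)\sqrt d-(2+\eta^2)\kappa\sqrt A,\label{eq:lower}\\
\kappa\sqrt A&\ge\varphi\sigma\sqrt d-\|\YO_1\|_2.\label{eq:Ad}
\end{align}
\end{proposition}

\begin{remark}
Inequality \eqref{eq:lower} shows that nothing is lost in passing from \eqref{eq:printed} to \eqref{eq:main}. Fix $c$, $\sigma$, $L$, $\eta>0$ and a schedule with $\tau>0$. Consider any family of networks, in varying dimensions and with prior $\N(0,\sigma^2I_d)$, that satisfy Assumption~\ref{ass} along both samplers. If \eqref{eq:printed} holds on this family with one constant, then \eqref{eq:lower} forces $d/(1+A)$ to be bounded. In that case Theorem~\ref{thm:main} gives \eqref{eq:printed} with one constant as well.

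Normalized VP models are of this kind. If $\sigma=1$ and $\E|\YO_1|^2\le d$, then \eqref{eq:Ad} and $\kappa=\varphi-1$ give $A\ge d$. Hence \eqref{eq:printed} holds for them as printed, in every dimension, with constant $C\sqrt2$.
\end{remark}

For small $\eta$, the exponential produced by the integrating factor cannot be avoided by any proof. The example is in Appendix~\ref{app:exp}.

\begin{proposition}\label{prop:exp}
Take VE with $d=1$, $g^2\equiv2$ and $\pn=\N(0,2)$. If \eqref{eq:printed} holds with $C=C(L)$ for all $\eta\in(0,1)$ and all networks satisfying Assumption~\ref{ass}, then
\[
C(L)\ge\big(1-2^{-1/2}-o(1)\big)L^{-3/2}e^{L/2}\qquad\text{as }L\to\infty.
\]
\end{proposition}

\section{Conclusion and Further Directions}\label{sec:conc}

The general reward gap bound expresses the stability of an ODE under an additive residual. For $\eta\ge1$ it already follows from the size of the score along the two samplers. Neither argument uses the fact that the network was trained, while the small gaps in Theorem~\ref{thm:gauss} come from the special form \eqref{eq:family}. It would be useful to know which properties of RLHF-trained networks lead to small gaps in high dimension. We have not revisited the Gaussian mixture and strongly log-concave extensions of \citet{sheng}.

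\appendix

\section{Proof for Section~\ref{sec:gauss}}\label{app:gauss}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $Y$ solve \eqref{eq:sampler} at any level $\eta\ge0$, and put
\[
Z_t=\frac{Y_t+\theta\bar a(t)}{\sqrt{\bar v(t)}},\qquad \lambda(t)=\frac{T-t}{\bar v(t)}.
\]
In both models $c(T-t)=c\lambda$, $\bar a'=c\lambda\bar a$ and $(\bar v^{-1/2})'=(1-c)\lambda\bar v^{-1/2}$. The product rule therefore gives
\[
dZ_t=-\eta^2\lambda Z_t\,dt+\eta\sqrt{2\lambda}\,dB_t,\qquad Z_0\sim\N\big(\theta\rho,\ 1-(1-c)\rho^2\big).
\]
Since $\int_0^T\lambda=\log(1/\rho)$, the solution is $Z_T=\rho^{\eta^2}Z_0+(1-\rho^{2\eta^2})^{1/2}\xi$, with $\xi\sim\N(0,1)$ independent of $Z_0$. Hence
\begin{equation}\label{eq:law}
Y_T=Z_T-\theta\sim\N\Big(-\theta\big(1-\rho^{1+\eta^2}\big),\ 1-(1-c)\rho^{2+2\eta^2}\Big).
\end{equation}
Only the mean $m$ of this law depends on $\theta$, and $F_\eta=-(m-1)^2-\beta m^2/2+\text{const}$. The maximum is at $m=q$, which gives $\theta^*_\eta$.

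Now apply \eqref{eq:law} at level $0$ with $\theta=\theta^*_\eta$. The ODE output has variance $1-(1-c)\rho^2$ and mean $q(1-\delta)$, where
\[
\delta=\rho\,\frac{1-\rho^{\eta^2}}{1-\rho^{1+\eta^2}}\in[0,\rho].
\]
Put $\ell=2q(1-q)\delta+q^2\delta^2$, so that $0\le\ell\le\rho/2+\rho^2$. The identity $\E[r(U)]=-\operatorname{Var}U-(\E U-1)^2$ gives
\[
\Delta_\eta=\big|\ell-(1-c)(\rho^2-\rho^{2+2\eta^2})\big|,\qquad I_\eta=1-(1-q)^2-\ell+(1-c)\rho^2 .
\]
Both bounds follow, since the term subtracted from $\ell$ in $\Delta_\eta$ lies in $[0,\rho^2]$. The asymptotics follow because $\rho\to0$ and $\delta/\rho\to1$ as $T\to\infty$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:four}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Collect the terms of \eqref{eq:sampler} that contain $\eta$ into the residual
\[
R_t=\eta\int_0^t\bar g(u)\,dB_u+\frac{\eta^2}2\int_0^t\bar g^2(u)\,\bar s(u,\YS_u)\,du .
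\]
By Condition~2, $\|R_t\|_2\le\varepsilon:=\eta G\sqrt d+\frac12\eta^2G^2\sqrt A$ for all $t\le1$.

The remaining drift $\frac12\bar g^2(t)(cy+\bar s(t,y))$ is common to both samplers, and it is $K$-Lipschitz along them by Condition~1. Subtracting the two integral equations, we find that $D_t=\YS_t-\YO_t$ satisfies, on almost every path,
\[
|D_t|\le|R_t|+H_t,\qquad\text{where } H_t=K\int_0^t|D_u|\,du .
\]
Thus $(e^{-Kt}H_t)'=Ke^{-Kt}(|D_t|-H_t)\le Ke^{-Kt}|R_t|$. Integrating over $[0,1]$ gives
\[
|D_1|\le|R_1|+\int_0^1Ke^{K(1-t)}|R_t|\,dt .
\]
Taking $L^2$ norms, we get $\|D_1\|_2\le\varepsilon+(e^K-1)\varepsilon=e^K\varepsilon$. The theorem follows, since $W_2(\YO_1,\YS_1)\le\|D_1\|_2$ and $\Delta_\eta\le L_r\|D_1\|_2$. \qed

\subsection{Proof of Proposition~\ref{prop:free}}\label{app:free}

Let $\Phi(t)=\exp\big(\frac c2\int_t^1\bar g^2\big)$. Then $\Phi(0)=\varphi$, $\frac12\int_0^1\Phi\bar g^2=\kappa$ and $\int_0^1\Phi^2\bar g^2=\nu$. Solving the linear part of \eqref{eq:sampler} gives
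\[
\YS_1=\varphi Y_0+\eta M+(1+\eta^2)S^{\mathrm{SDE}},\qquad \YO_1=\varphi Y_0+S^{\mathrm{ODE}} .
\]
Here $M=\int_0^1\Phi\bar g\,dB\sim\N(0,\nu I_d)$ is independent of $Y_0$. For either sampler, $S^\bullet=\frac12\int_0^1\Phi\bar g^2\,\bar s(t,Y^\bullet_t)\,dt$ satisfies $\|S^\bullet\|_2\le\kappa\sqrt A$.

Subtracting the two identities proves \eqref{eq:free}. The bound for $\eta\ge1$ follows from $2+\eta^2\le3\eta^2$ and $\max\{\kappa,\sqrt\nu\}\le e^{G^2/2}$.

If $Y_0\sim\N(0,\sigma^2I_d)$, the same identities give
\[
\|\YS_1\|_2\ge\sqrt{(\varphi^2\sigma^2+\eta^2\nu)d}-(1+\eta^2)\kappa\sqrt A,\qquad
\Big|\,\|\YO_1\|_2-\varphi\sigma\sqrt d\,\Big|\le\kappa\sqrt A .
\]
The second estimate contains \eqref{eq:Ad}. The two together give \eqref{eq:lower}, because $\|U-V\|_2\ge\|U\|_2-\|V\|_2$ under every coupling. \qed

\subsection{Proof of Proposition~\ref{prop:exp}}\label{app:exp}

We use a score that first contracts and then expands. Let $\psi(t)=\min\{t,1-t\}$ and $\bar s(t,y)=-L\psi'(t)y$, with $\psi'(1/2):=0$. This score is $L$-Lipschitz in $y$. With $\mu=(1+\eta^2)L$, the solution of \eqref{eq:sampler} is
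\[
Y_t=e^{-\mu\psi(t)}\Big(Y_0+\eta\sqrt2\int_0^te^{\mu\psi(u)}\,dB_u\Big).
\]
Hence $\YO_1=Y_0$, and for all $t\le1$,
\[
\E|\YS_t|^2\le\E|\YS_1|^2=w:=2+2\eta^2\,\frac{e^\mu-1}{\mu}.
\]
So Assumption~\ref{ass} holds with $A=L^2w$. Choose $\eta^2=Le^{-L}$ and let $L\to\infty$. Then $\mu-L\to0$ and $w\to4$. Consequently
\[
W_2(\YO_1,\YS_1)\ge\sqrt w-\sqrt2\to2-\sqrt2,\qquad \max\{\eta,\eta^2\}\sqrt{1+A}\sim2L^{3/2}e^{-L/2}.
\]
Dividing the first quantity by the second proves the claim. \qed

\end{document}
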